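# Learning When the Frequency of Biases Is Unknown: Gradual News and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

We study sequential social learning when Bayesian agents know which biases are present in the population but not how common they are. There are two states, two actions, some noise agents, and unbounded private signals with analytic densities and regular tails. Our main result is that an arbitrarily small amount of public information, released slowly enough, leads the Bayesian agents to the true state almost surely. The result allows any finite number of types, including misspecified social learners. Every population share may be unknown, and the priors need only have bounded densities with respect to one another. The news can even be pure noise, provided one Bayesian type gives it weight.

We also find the exact threshold in a benchmark with no misspecified social learners, where only the split between two noise types is unknown and prior densities are Lipschitz. If the strengths of the news items have a finite sum, learning almost surely fails unless action frequencies at certainty identify the state. If the sum is infinite, uncertainty is moderate and all Bayesian types weight the news equally, learning is almost surely complete.

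KEYWORDS: Social learning, Model heterogeneity, Confounded learning
JEL: C73, D83

## 1 Introduction

Can agents learn from one another without knowing how common each bias is? Bohren and Hauser (2021) characterize long-run beliefs in populations whose members hold different, fixed models of inference. A type in their framework learns the state if it knows, at least approximately, both the rules that others follow and their shares. A type with the wrong shares can become certain of the wrong state.

The natural remedy is to treat the shares as unknown and learn them along with the state. This remedy meets an identification problem. Once beliefs settle, binary actions reveal a single number, their long-run frequency. A popular product may be good, or it may have many unconditional fans.

This paper shows that the problem can be removed by a source that is almost worthless on its own. Suppose a public news item of strength $\kappa_t$ arrives in period $t$, with $\sum_t\kappa_t^2$ finite and as small as we like. All of the news together is then one weak signal.

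Theorem 1 shows that if $\kappa_t$ decays more slowly than $t^{-1/2-\delta}$ for every $\delta>0$, the Bayesian agents learn the state almost surely. It requires unbounded signals with analytic densities and regular tails, and priors with bounded densities with respect to one another. It places no restriction on the number of types or the dimension of the uncertainty, and it has no genericity condition. The population may contain social learners with fixed misspecified models, as in Bohren and Hauser (2021). Knowing the form of these biases is thus enough. The news need not even be informative: it suffices that one Bayesian type, however rare, thinks it is.

Theorem 2 determines how much news is needed in a benchmark where the only social learners are Bayesian and the only unknown is the split between two noise types. If $\sum_t\kappa_t<\infty$, learning almost surely fails whenever the action frequency at certainty is consistent with both states. If $\sum_t\kappa_t=\infty$, learning is almost surely complete, provided that uncertainty is moderate and the news is weighted equally. So the information in the news is measured by $\sum\kappa_t^2$, while its effect on social learning is governed by $\sum\kappa_t$.

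It is tempting to explain these results by saying that news varies behavior and variation identifies the state. But a Bayesian society tends to undo such experiments. Consider a belief at which both states predict the same action frequency. When news pushes the belief away, actions become informative, and the belief keeps moving until it returns to the point where they are not. The same force that causes incomplete learning therefore absorbs the news.

The key observation is that a martingale cannot be sure to return. Heuristically, a push of size $\kappa_t$ ends far away with probability of order $\kappa_t$. We turn this into an inequality (Lemma 2). To prove Theorem 1, we apply it in turn to every derivative of the population's response to beliefs.

Section 4 gives three applications. The same weak evidence produces complete learning when published gradually and incomplete learning when published at once. Slight disagreement about an irrelevant statistic can restore learning. Gradual news also removes the confounding caused by opposed preferences.

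**Related Literature.** Our types follow Bohren and Hauser (2021), who hold each agent's model fixed. Smith and Sørensen (2000) establish complete learning with unbounded signals and known noise, and show that opposed preferences can confound learning. Frick, Iijima, and Ishii (2020, 2023) show that small misperceptions can break social learning. Acemoglu, Chernozhukov, and Yildiz (2016) and Jackson, Malladi, and McAdams (2018) show that slight uncertainty about how data are generated can prevent agreement or learning, in settings where the data do not respond to the learner's belief.

The idea that an uninformative belief acts as a barrier goes back to McLennan (1984); see also Lai and Robbins (1982) and Harrison, Keskin, and Zeevi (2012). Kaji, Kandori, and Yamamoto (2026) prove that a Bayesian who chooses her own regressor by a smooth rule generically fails to learn, with probability one. The negative half of Theorem 2 rests on the same feedback. Its role here is to show that the positive half is sharp.

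The closest positive result is Wang (2021), who shows that recurring public payoff shocks of fixed size generically eliminate confounded learning when shares are known. Adaptive control and pricing obtain consistency through deliberate, diminishing perturbations of the action (Chen and Guo 1991; den Boer and Zwart 2014). In our setting nobody experiments, and the shocks are Bayesian updates with summable variance. Lemma 2 is a discrete form of the fact, familiar from Tanaka's formula, that a convergent martingale has finite local time.

Section 2 describes the model, Section 3 gives the results, Section 4 applies them, and Section 5 concludes. Proofs are in the Appendix.

## 2 A General Framework

### 2.1 The Model

**States, Actions and Signals.** The state is $\omega\in\{L,R\}$. Agents $t=1,2,\dots$ choose actions $a_t\in\{0,1\}$ in sequence. Each receives a conditionally independent private signal. We identify it with its log likelihood ratio $z_t$, which has c.d.f. $F^\omega$ and density $g^\omega$, so that $g^R(z)=e^zg^L(z)$.

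Let $\Gamma=F^L-F^R$. Since $\Gamma'(z)=(1-e^z)g^L(z)$, the function $\Gamma$ is positive with a single peak at zero. We write $u\asymp v$ when $u/v$ lies between two positive constants.

**Assumption 1 (Signals).** *The density $g^L$ is positive and real analytic on $\mathbb R$. For some $\gamma\ge0$, the relations $|g'/g|\asymp|z|^\gamma$ and $g''/g=O(|z|^{2\gamma})$ hold for $g=g^L$ as $z\to-\infty$ and for $g=g^R$ as $z\to\infty$.*

**Types.** Each agent has a private type, drawn independently from a distribution $\pi$ on $\{1,\dots,n\}$. There are three kinds of type.

- A *static* type $i$ ignores the history and plays 1 with a fixed probability $G_i^\omega$. Two of the static types are *noise* types, which always play 0 and always play 1, respectively.
- A *dogmatic* type $i$ plays 1 if $z_t>-x_{i,t}$, where $x_{i,t}$ is a function of the public history. For constants $0<\underline c\le\bar c$,
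$$\underline c\le(2a_t-1)(x_{i,t+1}-x_{i,t})\le\bar c.\tag{1}$$
- A *Bayesian* type $j\in\{1,\dots,k\}$, with $k\ge1$, plays 1 if its posterior log odds of $R$ exceed a threshold $c_j$. Let $x_{j,t}$ be its log odds given the public history, minus $c_j$. Then it too plays 1 if $z_t>-x_{j,t}$.

Let $G^\omega(x)=1-F^\omega(-x)$. The probability of action 1 is
$$\psi(\omega,\pi,\mathbf x)=\sum_{i\text{ static}}\pi_iG_i^\omega+\sum_{i\text{ not static}}\pi_iG^\omega(x_i).\tag{2}$$

**Unknown Shares.** Bayesian types know $F^\omega$ and the rule of every type, but not $\pi$.

**Assumption 2 (Priors).** *The vector $\pi$ lies in a compact subset $\Pi$ of the interior of the simplex. Type 1's prior $\mu$ on $\{L,R\}\times\Pi$ gives both states positive probability. Type $j$'s prior has a density $r_j$ with respect to $\mu$ that is bounded and bounded away from zero.*

These priors are held after observing one's own type. A common prior is therefore the case $r_j\propto\pi_j/\pi_1$. Because of the noise types, $\psi$ is bounded away from 0 and 1.

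**News and Timing.** After $a_t$, everyone observes $\zeta_t\in\{-1,1\}$. The history $h_t$ consists of all actions and news before period $t$.

Given the state, news items are independent of one another and of shares, types and private signals. An item has *strength* $s$ if $\Pr(\zeta=1|R)=\Pr(\zeta=-1|L)=e^s/(1+e^s)$. Its log likelihood ratio is then $s\zeta$.

**Assumption 3 (Inconclusive News).** *The sequence $\kappa_t\ge0$ is nonincreasing and $\sum_t\kappa_t^2<\infty$. Item $t$ has true strength $w^*\kappa_t$, and Bayesian type $j$ believes that its strength is $w_j\kappa_t$, where $w^*,w_j\ge0$.*

We maintain Assumptions 1 to 3 throughout. "Almost surely" means with probability one under the true law, for $\mu$-almost every $(\omega,\pi)$.

### 2.2 Examples

Assumption 1 holds with $\gamma=1$ for Gaussian signals. It holds with $\gamma=0$ for the linear belief densities used in the examples of Bohren and Hauser (2021).

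Static types include autarkic agents with arbitrary biases. Condition (1) corresponds to Bohren and Hauser's uniform informativeness. It covers their social types, such as naive and level-$k$ learners, when these ignore the news and any distortion of their own signal is bi-Lipschitz in log odds.

**Example 1 (Fans and Detractors).** Ninety percent of agents are Bayesian and identical. The rest always buy a product or never do. The share $\eta$ who always buy is uniform on $[0.04,0.06]$. Without knowledge of $\eta$, a typical sales rate is consistent with both states at every sufficiently confident belief.

## 3 Asymptotic Learning

### 3.1 Belief Updating and Learning Outcomes

By Kakutani's (1948) theorem, independent coins with square-summable biases have a law equivalent to that of fair coins. Null events therefore do not depend on $w^*$.

We work under the law $P$ in which $(\omega,\pi)$ is drawn from $\mu$ and the news consists of fair coins. Write $E_t$ for its expectation given $h_t$, and let $\nu_t=\sum_{s<t}\kappa_s\zeta_s$. Then
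$$x_{j,t}=\log\frac{E_t[r_j1_R]}{E_t[r_j1_L]}+w_j\nu_t-c_j.\tag{3}$$

**Definition 1 (Learning Outcomes).** Learning is *complete* if every Bayesian type's belief converges to the true state. It is *incomplete* if $x_{j,t}$ has a finite limit for every Bayesian type.

Let $X=(1_L\pi,1_R\pi)$. Then (2) can be written as $\psi=A(\mathbf x)\cdot X$. Let $V_t$ be the covariance matrix of $X$ given $h_t$. Let $D_t$ be the probability of $a_t=1$ given $(h_t,R)$, minus the same probability given $(h_t,L)$.

**Lemma 1.** *Almost surely, learning is either complete or incomplete, and $\sum_t|V_tA(\mathbf x_t)|^2<\infty$. When learning is incomplete, $\lim_tE_t1_R\in(0,1)$ and $\sum_tD_t^2<\infty$.*

### 3.2 How Beliefs Can Settle

Our main tool limits how volatile a smooth function of beliefs can be while it is close to zero. Each history has four continuations, whose conditional probabilities are bounded below.

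**Lemma 2.** *Let $M_t$ be an $L^2$-bounded vector martingale adapted to the history. Let $\phi$ be $C^2$ on an open set $U$ and zero elsewhere. Put $Z_t=\phi(M_t)$, and let $\sigma_t$ be the largest minus the smallest value that $Z_{t+1}$ can take given $h_t$. For every deterministic nonincreasing sequence $\epsilon_t>0$, almost surely on $\{M_\infty\in U\}$,*
$$\sum_t\epsilon_t\min\Big\{1,\frac{\sigma_t}{|Z_t|+\epsilon_t}\Big\}^2<\infty.\tag{4}$$

The beliefs of dogmatic types are not martingales, so they need a separate argument. A dogmatic type that keeps changing its mind reveals the state, whatever its share.

**Lemma 3.** *Almost surely, if learning is incomplete, then every dogmatic type $i$ satisfies $\sum_t\Gamma(-x_{i,t})^2<\infty$, and $x_{i,t}$ tends to $\infty$ or to $-\infty$.*

Lemma 3 needs no news. Thus the cyclical and mixed learning studied by Bohren and Hauser (2021) enable Bayesian agents to learn. The difficult case is the one in which all dogmatic types settle.

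Let $\mathbf w$ have entry $w_j$ for each Bayesian type and zero for the others. Call the news *gradual* if
$$t^{1/2+\delta}\kappa_t\to\infty\quad\text{for every }\delta>0.\tag{5}$$

**Lemma 4.** *Suppose the news is gradual. Almost surely, if learning is incomplete, then $V_\infty A(\mathbf x_\infty+z\mathbf w)=0$ for every $z\in\mathbb R$.*

Lemma 1 says that agents learn the action frequency at their limit belief. Lemma 4 says that they also learn what the frequency would be after any shift of beliefs in the direction of the news.

### 3.3 Complete Learning

**Theorem 1 (Complete Learning).** *Under Assumptions 1 to 3, suppose the news is gradual and $w_j>0$ for at least one Bayesian type. Then learning is complete almost surely.*

Unknown shares can disguise the state at one belief, but they cannot do so along the whole curve in Lemma 4. As agents grow confident of $R$, dissent becomes infinitely more likely in state $L$ than in state $R$. No fixed change in shares can offset this.

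One sequence, $\kappa_t=\varepsilon/(\sqrt t\log(t+1))$, works for every population and prior in the model. The Kullback–Leibler divergence between its laws in the two states is $O(\varepsilon^2)$.

### 3.4 A Sharp Threshold

An environment is a *benchmark* environment if the following hold.

1. There are no dogmatic types, and $\alpha\equiv\sum_{i\text{ static}}\pi_i(G_i^R-G_i^L)\ge0$.
2. All shares are known except the split between the two noise types. The share $\eta$ that always plays 1 lies in $[\underline\eta,\bar\eta]$.
3. Given either state, each Bayesian type has a positive Lipschitz density for $\eta$ on this interval.

Call $(R,\eta)$ *ambiguous* if $\eta+\alpha<\bar\eta$, and call $(L,\eta)$ ambiguous if $\eta-\alpha>\underline\eta$. At such a pair, the frequency observed when Bayesian agents are certain is also consistent with the other state. If $\alpha=0$, almost every pair is ambiguous.

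Let $\ell=\max_{i,j\le k}\{|c_i-c_j|+2\sup|\log(r_i/r_j)|\}$. Uncertainty is *moderate* if
$$\bar\eta-\underline\eta<\alpha+\sum_{j\le k}\pi_j\min_{|z|\le\ell}\Gamma(z).\tag{6}$$
This says that frequencies would identify the state if the Bayesian types stayed near indifference.

**Theorem 2 (Threshold).** *Consider a benchmark environment satisfying Assumptions 1 to 3.*

*(i) If $\sum_t\kappa_t=\infty$, uncertainty is moderate and $w_j=1$ for all $j$, then learning is complete almost surely.*

*(ii) If $\sum_t\kappa_t<\infty$, then almost surely learning is incomplete when $(\omega,\eta)$ is ambiguous and complete otherwise.*

**Example 1 (cont.).** Suppose $\Gamma(0)>1/45$, so that (6) holds, and let $w_1=1$. Learning is almost surely complete with $\kappa_t=1/(t\log(t+1))$. It is almost surely incomplete with $\kappa_t=1/(t\log^2(t+1))$.

In both cases $E\sum_t(\nu_t-\nu_\infty)^2=\sum_tt\kappa_t^2$ is finite. The variation that the news supplies directly is therefore too small to identify anything. In the first case, learning comes from the society's amplification of that variation.

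### 3.5 Discussion

**Scope.** Both theorems concern limits. They give no rate, and dogmatic types need not learn. The failure in Theorem 2(ii) is almost sure, but it is small when uncertainty is small, because the limit beliefs satisfy $\sum_j\pi_j\Gamma(-x_{j,\infty})\le\bar\eta-\underline\eta$.

**An Open Case.** We establish the exact threshold only for the benchmark. For general uncertainty, we do not know how far (5) can be weakened.

## 4 Applications

### 4.1 The Timing of Disclosure

Suppose a planner holds the entire news sequence at the outset.

**Proposition 1.** *Consider a benchmark environment with $\alpha=0$, gradual news and $w_j=w^*=1$ for all $j$. If one item is published each period, learning is complete almost surely. If all items are published before period 1, learning is incomplete almost surely.*

Agents have seen more news at every date under the second policy, and yet they learn the state only under the first.

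### 4.2 Disagreement about an Irrelevant Statistic

Suitable news can arise without a planner. Replace the news by independent tosses of a coin whose unknown bias $\vartheta$ lies in a compact interval inside $(0,1)$. Given the state, type $j$ regards $\vartheta$ as independent of $\eta$, with a positive Lipschitz density $f_j^\omega$. In (6), compute $\ell$ from the priors over $(\omega,\eta,\vartheta)$.

**Proposition 2.** *Consider a benchmark environment with this news and moderate uncertainty. Suppose $f_j^R/f_j^L$ is nondecreasing for every $j$, and has slope bounded away from zero for some $j$. Then, for almost every $(\omega,\eta,\vartheta)$, learning is complete with probability one.*

If everyone regards the coin as irrelevant, Theorem 2(ii) applies instead. Thus one type's slight suspicion that the coin matters takes the probability of complete learning at ambiguous pairs from zero to one. Model heterogeneity, which sustains disagreement in Bohren and Hauser (2021), here brings about agreement on the truth.

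### 4.3 Opposed Preferences

Suppose shares are known and there are two Bayesian types besides the noise types. They have a common prior and $w_1=w_2=1$. Type 1 plays 1 when its log odds exceed $c_1$. Type 2 now plays 1 when its log odds are *below* $c_2$. This is the structure that generates confounded learning in Smith and Sørensen (2000).

**Proposition 3.** *If the news is gradual and $(\pi_1,c_1)\ne(\pi_2,c_2)$, learning is complete almost surely.*

In the excluded case, actions are uninformative at every belief.

## 5 Conclusion

Agents who are unsure of the composition of their society can remain unsure of the state forever. In the framework studied here, an arbitrarily small amount of gradually released information prevents this, for any finite number of biased types. In a benchmark with moderate uncertainty and equally weighted news, what decides the outcome at ambiguous parameters is the total movement that news induces in beliefs.

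## A Proofs from Section 3

Write $\Delta Y_t=Y_{t+1}-Y_t$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use two standard facts (Hall and Heyde 1980, Chapter 2).

- **(M1)** A square-integrable martingale almost surely converges where the sum of its conditional variances is finite. It is of smaller order than that sum where the sum is infinite.
- **(M2)** If $Y_t\ge0$ is uniformly bounded and known at $t+1$, then almost surely $\sum Y_t$ and $\sum E_tY_t$ converge or diverge together.

We have $\Gamma'=(1-e^z)g^L=-(1-e^{-z})g^R$. By Assumption 1, $|\Gamma'|$ therefore decays in both tails at a logarithmic rate of order $|z|^\gamma$. Integrating, we obtain as $|z|\to\infty$
$$|\Gamma'|\asymp|z|^\gamma\Gamma,\quad\Gamma''=O(|z|^\gamma|\Gamma'|),\quad\Gamma'''=O(|z|^{2\gamma}|\Gamma'|),\quad-\log\Gamma\asymp|z|^{1+\gamma}.\tag{7}$$

Except in Lemma 2, $M_t$ denotes the vector consisting of $\nu_t$, $E_t[XX^\top]$ and all $E_t[r_jX]$. It is an $L^2$-bounded martingale, so it converges and $\sum|\Delta M_t|^2<\infty$.

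### A.1 Proofs of Lemmas 1 to 3

**Proof of Lemma 1.** The martingale $E_t1_R$ converges. If its limit is 0 or 1, then it equals $1_R$ almost surely, and learning is complete by (3) and the bounds on $r_j$. Otherwise (3) has a finite limit for every $j$.

Let $p_t=E_ta_t$. Bayes' rule gives
$$\Delta E_tX=V_tA(\mathbf x_t)\,\frac{a_t-p_t}{p_t(1-p_t)}.$$
Hence $|V_tA(\mathbf x_t)|\le|\Delta E_tX|$, which is square summable. Summing the state-$R$ coordinates of $V_tA(\mathbf x_t)$ gives $E_t[1_R]E_t[1_L]D_t$, and the last claim follows. □

**Proof of Lemma 2.** Let $\Phi_t(z)=|z|-\epsilon_t\log(1+|z|/\epsilon_t)$. Then
$$0\le\Phi_t\le\Phi_{t+1}\le|z|,\qquad|\Phi_t'|\le1,\qquad\Phi_t''(z)=\frac{\epsilon_t}{(|z|+\epsilon_t)^2}.$$
Within distance $|z|+\epsilon_t$ of $z$, the second derivative is at least $\Phi_t''(z)/4$. By Taylor's theorem and convexity,
$$\Phi_{t+1}(Z_{t+1})-\Phi_t(Z_t)\ge\Phi_t'(Z_t)\Delta Z_t+\frac{Y_t}8,\qquad Y_t=\epsilon_t\min\Big\{1,\frac{|\Delta Z_t|}{|Z_t|+\epsilon_t}\Big\}^2.$$

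On $\{M_\infty\in U\}$, eventually $\Delta Z_t=\nabla\phi(M_t)\cdot\Delta M_t+O(|\Delta M_t|^2)$, with $\nabla\phi(M_t)$ bounded. So $\sum\Phi_t'(Z_t)\Delta Z_t$ converges, by (M1). Since $\Phi_t(Z_t)$ is bounded on this event, $\sum Y_t<\infty$. By (M2), $\sum E_tY_t<\infty$.

Some continuation has $|\Delta Z_t|\ge\sigma_t/2$, and its probability is bounded below. This gives (4). □

**Proof of Lemma 3.** Let $\pi_t^\omega=E_t[\pi\mid\omega]$, whose entries are bounded away from zero. Define
$$Q_t(\mathbf x)=\sum_{i\text{ dogmatic}}q_i(x_i),\qquad q_i=\pi_{i,t}^RG^R-\pi_{i,t}^LG^L,\qquad S(\mathbf x)=\sum_{i\text{ dogmatic}}\Gamma(-x_i).$$
We have $F^R(z)\le e^zF^L(z)$ and $1-F^L(z)\le e^{-z}(1-F^R(z))$. So there is $x^*$ such that, uniformly in the weights,
$$q_i(x)-q_i(\pm\infty)\asymp\Gamma(-x)\quad\text{for }\pm x\ge x^*.\tag{8}$$
Note that the left side is positive in both tails. Take $x^*$ large enough that (7) also applies.

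We claim that there are $N$ and $c>0$ with the following property. From any $\mathbf x$, along one of the two runs of $N$ identical actions, $Q_t$ at some point departs from its initial value by at least $cS(\mathbf x)$. This holds for all step sizes allowed by (1).

First suppose that all dogmatic types have $|x_i|\ge x^*+N_1\bar c$. Choose the run that moves the type with the largest $\Gamma(-x_i)$ toward zero. After $N_1$ steps, (8) still applies to every type. By (7), the chosen type's term has grown by a factor of at least $e^{cN_1}$. For large $N_1$, the sum of the positive terms in (8) has therefore at least doubled. Fix such an $N_1$.

Now suppose that some $|x_i|<x^*+N_1\bar c$. If no $N$ and $c$ work, there is a sequence of such starting points, weights and ever longer runs of 1s along which the variation of $Q_t$ tends to zero. Pass to a subsequence on which the weights converge and the positions after each fixed number of steps converge in $[-\infty,\infty]$.

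In the limit, some coordinates stay infinite. The others, of which there is at least one, are finite and tend to $\infty$ along the run. By (8), the limiting value of $Q$ is eventually a constant plus positive terms that tend to zero. It is therefore not constant along the run. This contradiction proves the claim.

When learning is incomplete, $\pi_t^\omega$ and the Bayesian $x_{j,t}$ are smooth functions of $M_t$ near its limit. So for $l\le N$,
$$Q_t(\mathbf x_{t+l})-Q_t(\mathbf x_t)=D_{t+l}-D_t+O(|M_{t+l}-M_t|),$$
which is square summable in $t$. Apply (M2) to the maximum over $l$ of the squared left side, along each residue class modulo $N$. Each run has conditional probability bounded below, so the claim gives $\sum S(\mathbf x_t)^2<\infty$.

Hence $|x_{i,t}|\to\infty$ for each dogmatic type. Its sign is eventually constant because the steps are bounded. □

### A.2 Complete Learning

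**Proof of Lemma 4.** Fix one of the finitely many profiles of limits for the dogmatic types, and work on the event that learning is incomplete with these limits. Let $\tilde A$ be $A$ with the dogmatic coordinates set to their limits. Let $\partial$ denote differentiation in the direction $\mathbf w$.

Fix a coordinate, and let $Z_t^m$ be that coordinate of $V_t\,\partial^m\tilde A(\mathbf x_t)$. Each $Z_t^m$ is a smooth function of $M_t$ near the limit.

Call a set of dates *sparse* if the sum of $1/t$ over it is finite. Put $\delta_m=4^{-m}/2$. We show by induction that $S_m=\{t:|Z_t^m|>t^{-\delta_m}\}$ is sparse.

For $m=0$, note that $|A(\mathbf x_t)-\tilde A(\mathbf x_t)|=O(S(\mathbf x_t))$. Lemmas 1 and 3 therefore give $\sum(Z_t^0)^2<\infty$, so $S_0$ is sparse.

Suppose $S_m$ is sparse, and write $\delta=\delta_m$. Reversing $\zeta_t$ while holding $a_t$ at its realized value leaves $V_{t+1}$ unchanged. It shifts the Bayesian coordinates of $\mathbf x_{t+1}$ by $\pm2\kappa_t\mathbf w$. The range of $Z_{t+1}^m$ thus satisfies
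$$\sigma_t\ge2\kappa_t|Z_{t+1}^{m+1}|-O(\kappa_t^2).$$
Assumption 3 implies $\kappa_t=O(t^{-1/2})$. So for large $t$ with $t\notin S_m$ and $t+1\in S_{m+1}$, we have $\sigma_t\ge\kappa_tt^{-\delta/4}$.

Apply Lemma 2 to $Z^m$ with $\epsilon_t=t^{-\delta}$. By (5), the summand of (4) at these dates is eventually at least
$$\min\{t^{-\delta},\ \kappa_t^2t^{\delta/2}/4\}\ge1/t.$$
These dates therefore form a sparse set, and $S_{m+1}$ is sparse.

Each $Z_t^m$ converges, and it tends to zero along the infinite complement of $S_m$. Hence $V_\infty\partial^m\tilde A(\mathbf x_\infty)=0$ for every $m$. The function $z\mapsto V_\infty\tilde A(\mathbf x_\infty+z\mathbf w)$ is real analytic, so it vanishes identically. □

**Proof of Theorem 1.** Suppose learning is incomplete, and let $\pi^\omega=\lim_t\pi_t^\omega$. Summing the state-$R$ coordinates in Lemma 4 gives
$$\psi(R,\pi^R,\mathbf x_\infty+z\mathbf w)=\psi(L,\pi^L,\mathbf x_\infty+z\mathbf w)\quad\text{for all }z.\tag{9}$$
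Differentiating in $z$ gives
$$\sum_{j\le k}w_j\big(\pi_j^Re^{-x_{j,\infty}-zw_j}-\pi_j^L\big)\,g^L(-x_{j,\infty}-zw_j)=0.$$
For large $z$, every term with $w_j>0$ is strictly negative, a contradiction. By Lemma 1, learning is complete almost surely. □

### A.3 Estimates for the Benchmark

By symmetry it suffices to work under $P^R=P(\cdot\mid R)$. Write $\psi=\eta+u_t^\omega$, and define
$$b_t=\sum_{j\le k}\pi_j\Gamma(-x_{j,t}),\qquad\bar b_t=\frac1{t-1}\sum_{s<t}b_s.$$
Then $u_t^R-u_t^L=\alpha+b_t$.

Let $m_j^\omega$ and $v_j^\omega$ be type $j$'s posterior mean and variance of $\eta$ given $(h_t,\omega)$. We suppress $t$ where possible. Set
$$p_j^\omega=m_j^\omega+u^\omega,\qquad N_j=m_j^L-m_j^R-\alpha,\qquad D_j=p_j^R-p_j^L=b-N_j,$$
$$K_j^\omega=\frac{v_j^\omega}{p_j^\omega(1-p_j^\omega)},\qquad\xi=\frac{a_t-p_1^R}{p_1^R(1-p_1^R)},\qquad I_t=\sum_{s<t}D_{1,s}^2.$$
Here $D_{1,t}$ is the earlier $D_t$. Under $P^R$, the shock $\xi$ is bounded and centered, with variance bounded below.

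Bayes' rule gives $\Delta m_j^\omega=K_j^\omega(a_t-p_j^\omega)$. Therefore
$$\Delta N_j=K_j^LD_j+(K_j^L-K_j^R)(a_t-p_j^R).\tag{10}$$

Call an infinite history *regular* if both $u_t^\omega$ converge, the frequency of action 1 converges to some $q$, and both numbers $q-\lim u_t^\omega$ lie in $(\underline\eta,\bar\eta)$.

**Lemma 5.** *On almost every regular history, with constants that may depend on the history:*

*(a) $m_j^\omega-m_1^\omega=O(1/t)$, $v_j^\omega\asymp1/t$ and $v_j^\omega-v_1^\omega=O(t^{-3/2})$;*

*(b) $\bar b_t/C-C/t\le N_{1,t}\le C\bar b_t+C/t$;*

*(c) $v_j^R-v_j^L=O\big(t^{-1.45}(1+I_t)\big)$.*

*Proof.* (a) Let $l_s(p)=a_s\log p+(1-a_s)\log(1-p)$. On the relevant range, $1\le-l_s''\le C$ and $|l_s'''|\le C$.

The log likelihood $\sum_{s<t}l_s(\eta+u_s^\omega)$, divided by $t$, converges uniformly to a strictly concave function with an interior maximum. So its maximizer $\hat\eta^\omega$ converges to an interior point. Let $\Lambda^\omega\asymp t$ be minus its second derivative at $\hat\eta^\omega$.

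Substitute $\eta=\hat\eta^\omega+z/\sqrt t$, and scale type $j$'s posterior density to equal one at $z=0$. By strong concavity, the bound on $l_s'''$ and the Lipschitz prior, the result differs from $\exp(-\Lambda^\omega z^2/2t)$ by at most $Ct^{-1/2}(1+|z|^3)e^{-cz^2}$. This bound also holds outside the support, where $|z|\ge c\sqrt t$. Integrating against $1$, $z$ and $z^2$ gives
$$m_j^\omega=\hat\eta^\omega+O(1/t),\qquad v_j^\omega=1/\Lambda^\omega+O(t^{-3/2}).\tag{11}$$
This proves (a).

(b) Subtract the first-order conditions for $\hat\eta^L$ and $\hat\eta^R$, and apply the mean value theorem. This shows that $\hat\eta^L-\hat\eta^R-\alpha$ is an average of $b_1,\dots,b_{t-1}$ with weights proportional to numbers in $[1,C]$. Now use (11).

(c) The bound on $l_s'''$ and (11) give
$$|\Lambda^R-\Lambda^L|\le C+C\sum_{s<t}|N_{1,t}-b_s|\le C+C\sum_{s<t}\big(|D_{1,s}|+|N_{1,t}-N_{1,s}|\big).$$
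By (a), the coefficients in (10) at date $r$ are $O(1/r)$. For $j=1$, the last term of (10) is a martingale difference. By (M1), its series converges even after multiplication by $r^{0.45}$. Summation by parts then shows that its sum over $s\le r<t$ is $O(s^{-0.45})$, uniformly in $t$. Hence
$$\sum_{s<t}|N_{1,t}-N_{1,s}|\le C\sum_{r<t}|D_{1,r}|+Ct^{0.55}.$$
Since $\sum_{r<t}|D_{1,r}|\le\sqrt{tI_t}$, (c) follows from (11). □

Let $T_j=-\pi_j\Gamma'(-x_j)$ be the derivative of $b$ in $x_j$, and let $T=\sum_jT_j$. The sign of $T_j$ is opposite to that of $x_j$. When the $T_j$ share a strict sign, define
$$\theta_j=T_j/T,\qquad y=\sum_j\theta_jD_j,\qquad\rho=|y|+\kappa_t+1/t.$$
Let $n_j=w_j\kappa_t\zeta_t$ be type $j$'s update from the news, and let $K=K_1^L$.

**Lemma 6.** *Suppose that at date $t$ the bounds in Lemma 5(a) hold and $v_j^R-v_j^L=O(t^{-1.4})$. Let $H\ge1$ and $d\ge1/t$. Suppose that on every segment from $\mathbf x_t$ to a possible $\mathbf x_{t+1}$, the $T_j$ share a strict sign and satisfy $T_j=O(Hd)$, $T_j'=O(H|T_j|)$ and $T_j''=O(H^2|T_j|)$. Then*
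$$\Delta b=Ty\xi+\sum_jT_jn_j+O(H^2d\rho^2),\tag{12}$$
$$\Delta N_j=KD_j+e_j\xi+O(\rho t^{-1.4}),\tag{13}$$
$$\Delta y=-Ky+B\xi+\sum_jT_j^*n_j+O(H^2d\rho^2+H\rho t^{-1.4}).\tag{14}$$
*There is no remainder in (13) when $j=1$. The coefficients are known at date $t$, and*
$$e_j=O(t^{-1.4}+\rho/t),\qquad B=Ty+O(t^{-1.4}+H\rho/t),\qquad T_j^*=T_j+O(H/t).$$

*Proof.* The $D_j$ differ from one another by $O(1/t)$, so $D_j=O(\rho)$. Expanding type $j$'s log likelihood ratio gives $\Delta x_j=D_j\xi+n_j+O(\rho^2)$. Since $\sum_jT_jD_j=Ty$, Taylor's theorem gives (12).

Equation (13) follows from (10), because $K_j^L-K=O(t^{-3/2})$, $K_j^L-K_j^R=O(t^{-1.4}+\rho/t)$ and $p_j^R-p_1^R=O(1/t)$.

For (14), use $y=b-\sum_j\theta_jN_j$ and $\sum_j\Delta\theta_j=0$ to write
$$\Delta y=\Delta b-\sum_j\theta_j\Delta N_j-\sum_j(N_j-N_1)\Delta\theta_j-\sum_j\Delta\theta_j\Delta N_j.$$
The first and second derivatives of $\theta_j$ are $O(H)$ and $O(H^2)$, and $N_j-N_1=O(1/t)$. So the third term adds $O(H\rho/t)$ to the coefficient of $\xi$, adds $O(H/t)$ to the coefficients of the $n_j$, and adds $O(H^2\rho^2/t)$ to the remainder. The fourth term is $O(H\rho t^{-1.4}+H\rho^2/t)$. Now use $1/t\le d$. □

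### A.4 Proof of Theorem 2

Suppose learning is incomplete. Each $m_1^\omega$ converges to a conditional mean of $\eta$, which almost surely lies in $(\underline\eta,\bar\eta)$. By (M1), the frequency of action 1 converges both to $\eta+\lim u_t^R$ and to $\lim p_1^R$. Since $D_1\to0$, the history is regular, and
$$\lim m_1^R=\eta,\qquad\lim m_1^L=\eta+\alpha+b_\infty<\bar\eta.\tag{15}$$
In particular, incomplete learning occurs only at ambiguous pairs.

**Part (i).** Work on the event that learning is incomplete. By (3), the limits $x_{j,\infty}$ are within $\ell$ of one another. If they did not share a strict sign, they would all lie in $[-\ell,\ell]$, and (15) would contradict (6).

So the $T_j$ share a strict sign in the limit, and $y$ is a smooth function of $M_t$ near $M_\infty$. Since $I_\infty<\infty$, Lemma 5 shows that Lemma 6 eventually applies with $H=d=1$. Also $\rho\to0$.

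Vary $a_t$ and $\zeta_t$ in turn in (14). This shows that the range of $y_{t+1}$ eventually satisfies
$$\sigma_t\ge c(|y_t|+\kappa_t)-Ct^{-1.4}.\tag{16}$$
By Lemma 2 with $\epsilon_t=\kappa_t$, the sum of $\kappa_t$ over the dates with $\kappa_t\ge t^{-1.3}$ is finite. The sum over the remaining dates is finite too. This contradicts $\sum\kappa_t=\infty$.

**Part (ii).** Now $\kappa_t=o(1/t)$, and $|x_i-x_j|$ is bounded by a constant. It remains to show that the event $\{x_1\to\infty,\ \underline\eta<\eta<\bar\eta-\alpha\}$ is null. Suppose it is not. Almost every history in it is regular.

*Step 1: growth of beliefs.* The update to $x_1$ from an action has conditional mean of order $D_1^2$ and conditional variance $O(D_1^2)$. By (M1), $I_\infty=\infty$ on our event, and $x_{1,t}$ is asymptotically equivalent to a nondecreasing sequence of order $I_t$. Hence $\max_{s\le t}x_{j,s}\le(1+o(1))x_{j,t}$. By (7),
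$$I_t=O(\log(1/b_t)),\qquad\min_{s\le t}b_s\ge b_t^{1+o(1)}.\tag{17}$$

*Step 2: starting dates.* Call $\tau$ a *starting date* if $b_\tau\ge\tau^{-0.6}$ and $b_\tau\le\bar b_\tau\le3b_\tau$. We show that there are infinitely many.

If $\bar b_t=O(t^{-0.58})$, then (17) and Lemma 5(b) give $D_1=O(t^{-0.57})$. This contradicts $I_\infty=\infty$. So there are arbitrarily large $t$ with
$$(t+1)^{0.58}\bar b_{t+1}\ge\max\{2,\ t^{0.58}\bar b_t\}.$$
Since $\Delta\bar b_t=(b_t-\bar b_t)/t$, such a date has $b_t\ge0.42\,\bar b_t$. If also $b_t\le\bar b_t$, it is a starting date.

Otherwise, let $\tau$ be the first later date with $b_\tau\le\bar b_\tau$. It exists because $\bar b$ rises until then and $\bar b\to0$. We have $b_{\tau-1}\ge\bar b_\tau\ge\tau^{-0.58}$. By Lemma 5, the last change in each $x_j$ is $O(b_{\tau-1})$. Then (7) gives $b_\tau\ge b_{\tau-1}/2$ for large $t$, so $\tau$ is a starting date.

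*Step 3: localization.* There are a constant $C_0\ge1$, a date $t_0$ and a set $\Omega$ of histories of positive probability with the following properties. On $\Omega$, $b_t\to0$ and there are infinitely many starting dates. Moreover, for all $t\ge t_0$:

- Lemma 5(a) and (b) hold with constant $C_0$;
- all $x_j$ are positive;
- $|v_j^R-v_j^L|\le C_0t^{-1.45}\log(1/b_t)$.

By Lévy's zero–one law, we can fix a history in $\Omega$ along which $P^R(\Omega\mid h_t)\to1$. Condition on $h_\tau$, where $\tau$ is one of its starting dates. Below, expectations are under $P^R$, and $o(\cdot)$ refers to $\tau\to\infty$, uniformly in later dates. Put
$$d=b_\tau,\qquad H=(\log(1/d))^{\gamma/(1+\gamma)},\qquad s=Hd,\qquad W=8C_0.$$
Then $d\ge\tau^{-0.6}$, $H\le\log\tau$ and $H^2d\to0$. Lemma 5(b) gives
$$4d/W\le N_{1,\tau}\le Wd/2.\tag{18}$$

Let $\tau'$ be the first date after $\tau$ at which one of the listed bounds fails or $b_t\notin(d/W,Wd)$. For $\tau\le t<\tau'$, we have $\bar b_t=O(d)$, so $\rho=O(d)=o(1/H)$. By (7), Lemma 6 applies at these dates with the chosen $H$ and $d$, and $|T|\asymp s$.

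Choose $\varsigma\in\{-1,1\}$ with $\varsigma y_\tau\le0$. Call the upper end of $(d/W,Wd)$ *blocked* if $\varsigma=1$, and the lower end blocked if $\varsigma=-1$.

*Step 4: exit at the blocked end has probability $o(1)$.* Let $\epsilon_t=C_1(\kappa_t+t^{-1.4}/s)$, where $C_1$ is a large constant. The orders in Step 3 give
$$\epsilon_\tau+\sum_{t\ge\tau}\big(s^2\epsilon_t+\epsilon_t/t+Hdt^{-1.4}\big)=o(d),\qquad H/t=o(s),\qquad Ht^{-1.4}=o(s^2).$$
Before $\tau'$, equation (14) becomes $\Delta y=-Ky+B\xi+B'\zeta_t+\mathcal R$, where
$$B=Ty+o(s|y|)+O(t^{-1.4}),\qquad B'=O(s\kappa_t),$$
$$\mathcal R=O\big(s^2y^2/d+H|y|t^{-1.4}+st^{-1.4}\big).$$
In particular, $\Delta y=o(|y|+\epsilon_t)$.

Define $\varphi_\epsilon(z)$ to be $0$ for $z\le0$, $z^2/2\epsilon$ for $0\le z\le\epsilon$, and $z-\epsilon/2$ for $z\ge\epsilon$. It is convex, its slope lies in $[0,1]$, and its second derivative is at most $1/\epsilon$. Lowering $\epsilon$ raises it by at most half the change in $\epsilon$. Put
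$$J_t=\varphi_{\epsilon_t}(\varsigma y_t),\qquad\beta_t=C(s^2\epsilon_t+Hdt^{-1.4})+\epsilon_t-\epsilon_{t+1}.$$
Then $J_\tau=0$ and $\sum_{t\ge\tau}\beta_t=o(d)$. There are three cases.

- If $\varsigma y\le-\epsilon_t$, then $J_{t+1}=J_t=0$.
- If $-\epsilon_t<\varsigma y<2\epsilon_t$, then $B$ and $B'$ are $O(s\epsilon_t)$, and $\mathcal R=O(s^2\epsilon_t)$. Expanding around $(1-K)\varsigma y$ gives $E_t\Delta J\le-KJ+\beta_t$.
- If $\varsigma y\ge2\epsilon_t$, the step stays on the linear piece, so $E_t\Delta J\le-KJ+\beta_t+Cs^2y^2/d$. For large $C_1$, we also have $|B|\ge cs|y|$, while $\mathcal R=o(s|y|)$. Hence $E_t(\Delta J)^2\ge cs^2y^2$.

Let $U_t=1-\exp(-\lambda J_t/d)$, where $\lambda$ is a large constant. We have $J=O(d)$ and $\Delta J=o(d)$. Also $1-e^{-u}\le u-u^2/3$ for small $|u|$, and the quadratic term absorbs the extra drift in the third case. So in all three cases
$$E_t\Delta U\le-cKJ/d+\lambda\beta_t/d.$$
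It follows that
$$U_{t\wedge\tau'}+\frac cd\sum_{\tau\le r<t\wedge\tau'}K_rJ_r+\frac\lambda d\sum_{r\ge t}\beta_r$$
is a nonnegative supermartingale with initial value $o(1)$. By the maximal inequality, with probability $1-o(1)$, both $\sup J_t$ and $\sum K_tJ_t$ are $o(d)$ before $\tau'$.

Next, $\varsigma D_1\le J+\epsilon_t+C/t$. The stopped martingale $\sum e_1\xi$ in (13) has variance $O(\tau^{-1.8}+d^2/\tau)=o(d^2)$. So, with probability $1-o(1)$,
$$\varsigma(N_{1,t}-N_{1,\tau})\le o(d)\quad\text{and hence}\quad\varsigma(b_t-N_{1,\tau})\le o(d)\qquad\text{for all }\tau\le t<\tau'.$$
The second bound extends to $\tau'$, because $\Delta b=o(d)$. By (18), it rules out exit at the blocked end.

*Step 5: contradiction.* Before $\tau'$, equation (12) gives
$$|E_t\Delta b|/d\le CH^2(y^2+t^{-2}),\qquad E_t(\Delta b/d)^2\ge cH^2y^2-CH^2t^{-2}.$$
For a large constant $\lambda$, it follows that $E_t\exp(\varsigma\lambda\Delta b/d)\ge1-CH^2t^{-2}$. The bounded process $\exp(\varsigma\lambda b_{t\wedge\tau'}/d)$ therefore has expectation at least $e^{\varsigma\lambda}-o(1)$ at every date.

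With probability $1-o(1)$, the history lies in $\Omega$. Then the bounds never fail, and $b_t$ leaves the interval. By Step 4, with probability $1-o(1)$ it leaves at the end that is not blocked. There the process is at most $\exp(\varsigma\lambda W^{-\varsigma})$, a constant below $e^{\varsigma\lambda}$. Letting $t\to\infty$ and then $\tau\to\infty$ gives a contradiction. □

## B Proofs from Section 4

**Proof of Proposition 1.** The first claim is Theorem 1. If all items are published at once, every type's prior odds on the state are multiplied by $e^{\nu_\infty}$, which is almost surely positive and finite. What remains is a benchmark environment without news, and Theorem 2(ii) applies. □

**Proof of Proposition 2.** Use the reference law under which $\vartheta$ is uniform and independent of $(\omega,\eta)$. Equation (3) then holds with $w_j\nu_t$ replaced by $\log(E_tf_j^R/E_tf_j^L)$. Add the bounded martingales $E_tf_j^\omega$ to $M_t$.

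Let $\chi_j=f_j^R/f_j^L$. Type $j$'s forecast of the next toss in state $R$ exceeds its forecast in state $L$ by
$$\operatorname{Cov}(\vartheta,\chi_j(\vartheta))\,/\,E[\chi_j(\vartheta)],$$
where the moments are taken under its posterior given $L$.

By the argument for (11), the posterior variance of $\vartheta$ is of order $1/t$. So this difference is nonnegative and $O(1/t)$ for every type, and it is at least $c/t$ for some type. The same is true of the gap between the two possible news updates $n_j$, and each $n_j$ is $O(1/t)$.

The proof of Lemma 6 uses only that the $n_j$ are $O(\kappa_t)$ and do not depend on $a_t$. Since the $T_j$ share a sign, (16) holds with $\kappa_t=1/t$. The proof of Theorem 2(i) now applies. □

**Proof of Proposition 3.** There are no dogmatic types, and Lemmas 1 and 4 use only that $A$ is analytic and that action probabilities are bounded below. So incomplete learning again implies (9). Here this reads $\pi_1\Gamma(c_1-z)=\pi_2\Gamma(c_2-z)$ for all $z$. Since $\Gamma$ has a single peak, $c_1=c_2$, and then $\pi_1=\pi_2$. □
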